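\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cov}{\textnormal{cov}}
\newcommand{\hit}{\textnormal{hit}}
\newcommand{\diam}{\textnormal{diam}}
\newcommand{\mc}{\mathcal{C}}
\newcommand{\mr}{\mathcal{R}}
\newcommand{\mf}{\mathcal{F}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\ml}{\mathcal{L}}
\newcommand{\cc}{\mathfrak{c}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}

\title{On the Cover Time of Edge-Reinforced Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
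\maketitle

\begin{abstract}
The cover time of an edge-reinforced random walk (ERRW) governs how long a trajectory must be before it carries information about the whole graph. Ding and Anantharam bounded it by a quantity exponential in the diameter. We determine its order on every finite connected graph and for all initial weights. Up to factors that are tight uniformly over all instances, it equals the total conductance times the squared oscillation of $e^{-\phi}$, where $\phi$ is the hyperbolic Gaussian field of the random environment. This is a counterpart of the Ding--Lee--Peres theorem for reinforced walks, and it holds for the vertex-reinforced jump process as well. It implies that the cover time of an ERRW can be read off from its limiting visit frequencies and initial vertex weights. For bounded degrees and weights it is of the order of the reciprocal of the smallest frequency. On the torus with $n$ vertices in dimension $d\ge3$, with a large initial weight $a$, we obtain the exact order $n^{1+1/(da)}$. On the hypercube the order is $n\log n$ for every $a>0$.
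\end{abstract}

\section{Introduction}

A trajectory of a Markov chain says nothing about the transitions out of a state that it has not reached. For this reason the cover time enters the sample complexity of learning and testing Markov chains~\cite{cdl}. For reversible chains it is well understood. Ding, Lee and Peres~\cite{dlp} proved that it equals, up to universal constants, the total conductance times the square of the expected maximum of the Gaussian free field (GFF).

Much less is known for walks that prefer the routes they have already used. Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices, let $v_0\in V$, and let $A=(a_e)_{e\in E}$ be positive initial weights. The edge-reinforced random walk (ERRW) starts at $X_0=v_0$ and moves according to
\[
\P(X_{t+1}=j\mid X_0,\dots,X_t)=\frac{L_t^{\{X_t,j\}}}{\sum_{j'\sim X_t}L_t^{\{X_t,j'\}}},\qquad j\sim X_t,
\]
where $L_t^e$ is $a_e$ plus the number of crossings of $e$ up to time $t$.

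Ding and Anantharam~\cite{da} studied the estimation of $A$ from sampled trajectories (see also~\cite{da2}). Their trajectory length is dictated by the cover time. For weights bounded above and below they show that, with probability $1-\delta$, the cover time is at most $n^3\log n\,(d_{\max}/\delta)^{O(\diam)}$. This is exponential in the side length on a torus and superpolynomial on the hypercube. We address the following question.

\begin{center}
\noindent\fbox{\parbox{0.9\textwidth}{\emph{How long does an ERRW take to cover a graph? What plays for it the role that the Gaussian free field plays for a reversible Markov chain?}}}
\end{center}

\subsection{The random environment}

For edge weights $q$ write $q_v:=\sum_{e\ni v}q_e$ and $\mc(q):=\sum_eq_e$. Let $D(q):=\sum_T\prod_{e\in T}q_e$, where $T$ ranges over the spanning trees. Given positive edge weights $\beta$ and a root $r$, the \emph{hyperbolic Gaussian measure} is the probability density
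\begin{equation}\label{eq:density}
p^r_\beta(\phi)=(2\pi)^{-\frac{n-1}2}\,
e^{-\sum_{\{i,j\}\in E}\beta_{ij}(\cosh(\phi_i-\phi_j)-1)}\,
e^{-\sum_{i\ne r}\phi_i}\sqrt{D(Q)},
\qquad Q_{ij}:=\beta_{ij}e^{\phi_i+\phi_j},
\end{equation}
on $\{\phi\in\mathbb R^V:\phi_r=0\}$. The root is $v_0$ unless stated otherwise.

Sabot and Tarr\`es~\cite[Theorems 1 and 2]{st} proved the following. If $\phi\sim p_\beta^{v_0}$, then the random walk from $v_0$ with conductances $Q$ has the law of the jump chain of the vertex-reinforced jump process (VRJP) with weights $\beta$. If in addition the $\beta_e\sim\Gamma(a_e,1)$ are independent, then this walk is the ERRW. We always use this coupling, and we write
\[
z_v:=e^{\phi_v},\qquad h_v:=e^{-\phi_v},\qquad \pi_v:=\frac{Q_v}{2\mc(Q)},\qquad \pi_*:=\min_v\pi_v .
\]
Thus $\pi_v$ is the limiting fraction of time that the reinforced walk spends at $v$.

\subsection{The covering problem and our results}

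Let $\tau_\cov$ be the first time by which all vertices have been visited, and let $\tau^+_\cov$ be the first return to the starting point after $\tau_\cov$. As in the bound of~\cite{da}, the \emph{cover time} $t_\cov=t_\cov(Q)$ is the mean of $\tau_\cov$ in the environment $Q$, maximized over starting points. Similarly, $t_\hit$ is the largest mean hitting time in $Q$. Both are random variables.

For nonnegative random variables we write $X\lesssim Y$ if for every $\delta>0$ there is $K(\delta)<\infty$ such that
\[
\P\big(X>K(\delta)\,Y\big)\le\delta .
\]
Unless stated otherwise, $K(\delta)$ depends on nothing else, and in particular not on the graph, the weights or the starting point. We write $X\asymp Y$ if $X\lesssim Y$ and $Y\lesssim X$. Put $\osc f:=\max_vf_v-\min_vf_v$. We prove the following.

\begin{enumerate}
\item For the ERRW and the VRJP, on every graph and for all weights (Theorem~\ref{thm:main}),
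\[
\tau^+_\cov\asymp t_\cov\asymp \mc(Q)\,\big(\osc e^{-\phi}\big)^2 .
\]
\item For the ERRW, with $\pi_{(1)}\le\dots\le\pi_{(n)}$ the ordered frequencies (Theorem~\ref{thm:pi}),
\[
t_\cov\asymp\max_j\frac{\log(j+1)}{\pi_{(j)}}+\max_{u,v}\Big(\sqrt{\frac{a_u}{\pi_u}}-\sqrt{\frac{a_v}{\pi_v}}\Big)^2 .
\]
If the vertex weights $a_v$ are bounded, then $t_\cov\asymp t_\hit\asymp1/\pi_*$.
\item On $\Delta$-regular graphs with good isoperimetry, and for a large constant initial weight $a$, we have $\tau_\cov\asymp t_\cov\asymp n^{1+2/(a\Delta)}$ (Theorem~\ref{thm:torus}). This covers tori of dimension at least three and random regular graphs of degree at least four.
\end{enumerate}
The second statement has no analogue for Markov chains. Simple random walks on the cycle and on the complete graph have the same $\pi$, but their cover times have orders $n^2$ and $n\log n$.

The idea behind the first statement is that $h=e^{-\phi}$ behaves like a GFF of the very network $Q$ that it defines. Each increment $|h_x-h_y|$, divided by the square root of the effective resistance in $Q$, is exactly the modulus of a standard Gaussian. This does not suffice for chaining, because the resistance metric depends on $h$. We deal with the dependence by running the walk and tracking the posterior law of $h$.

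\paragraph{Earlier work.} The closest results are~\cite{dlp}, which we use, and~\cite{da}, from which we take Lemma~\ref{lem:indep} and the inequality behind Lemma~\ref{lem:grad}. Isomorphism theorems link the VRJP to the GFF~\cite{st2} and to hyperbolic sigma models~\cite{bhs}; we know of no cover time estimate derived from them. The conditional laws in Lemmas~\ref{lem:two} and~\ref{lem:remove} come from the random Schr\"odinger operator of~\cite{stz,sz,lw}, and two-point reductions of this kind are central in~\cite{pou}. Lemma~\ref{lem:restart} is the Markov property of the VRJP in Bayesian form. We include the short proofs of these facts. The use of Ward identities and effective resistances to bound moments of $\phi$ is due to~\cite{dsz,dst}, where it is carried out on boxes of $\mathbb Z^d$. Those bounds do not locate the tail exponent needed for our third result. Cover times of once-reinforced and elephant random walks are studied in~\cite{hlx,qin}, and return times of the ERRW in~\cite{bdkv}.

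\section{Determining the Cover Time of Edge-Reinforced Random Walks}

\subsection{Walks in a fixed network}

Let $q$ be conductances on a connected graph, with Laplacian $\ml_q$ and effective resistance $R_q$. Let $\eta$ be the GFF, that is, the centered Gaussian field with $\eta_{v_0}=0$ and $\E(\eta_x-\eta_y)^2=R_q(x,y)$. Set
\[
M(q):=\E\|\eta\|_\infty .
\]
Let $Y$ be the continuous-time chain from $v_0$ that jumps from $i$ to $j$ at rate $q_{ij}$. Stop it when the time spent at $v_0$ reaches $t$, and let $\ell_v(t)$ be the time spent at $v$. We use four known facts. Until Section~\ref{sec:families}, $c$ and $C$ denote positive universal constants.

\begin{itemize}
\item[(F1)] We have $c\,\mc(q)M(q)^2\le t_\cov(q)\le C\,\mc(q)M(q)^2$. From every starting point, $\frac13t_\cov\le\E\tau_\cov^+\le2t_\cov$ \cite[Theorem 1.9, Theorem (MM) and (11)]{dlp}.
\item[(F2)] If $\ml_{q'}\succeq s\ml_q$, for instance if $q'\ge sq$, then $M(q')\le s^{-1/2}M(q)$. Indeed, the covariance matrices are ordered.
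\item[(F3)] If a random field $f$ satisfies $\P\big(|f_x-f_y|>s\sqrt{R_q(x,y)}\big)\le2e^{-s^2/2}$ for all $x,y$ and $s>0$, then $\E\osc f\le CM(q)$. This is generic chaining combined with the majorizing measure theorem \cite[Chapter 2]{tal}.
\item[(F4)] If $\eta$ is independent of $Y$, then $\ell(t)+\frac12\eta^2$ has the law of $\frac12(\eta+\sqrt{2t})^2$ \cite{ekmrs}.
\end{itemize}

\begin{lem}[Local times]\label{lem:local}
Write $M=M(q)$.
\begin{enumerate}
\item[(a)] For $\delta\in(0,1)$ there is $\Lambda(\delta)$ such that, for each $t\ge\Lambda(\delta)M^2$, with probability at least $1-\delta$,
\[
\frac{\sqrt t\,M}{\Lambda(\delta)}\le\max_v|\ell_v(t)-t|\le \frac t2 .
\]
\item[(b)] For each $t\ge0$ we have $\P(\min_v\ell_v(t)>0)\le Ct/M^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\sigma^2=\max_v\E\eta_v^2$ and $s\le\frac12$. Looking at one coordinate gives $\P(\|\eta\|_\infty\le sM)\le sM/\sigma$. Since the variance of $\|\eta\|_\infty$ is at most $\sigma^2$, this probability is also at most $4\sigma^2/M^2$. Hence it is at most $2s^{2/3}$.

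By (F4) we can couple $\ell(t)$ with two copies $\eta,\eta'$ of the GFF so that
\[
\ell(t)-t=\sqrt{2t}\,\eta'+\tfrac12(\eta'^2-\eta^2).
\]
With probability at least $1-\delta$, both sup norms are at most $3M/\delta$, and $\|\eta'\|_\infty\ge(\delta/6)^{3/2}M$. Both bounds follow when $\Lambda(\delta)$ is large.

(b) Let $\zeta$ be the time that $Y$ spends at $v_0$ before it covers $V$. Wald's identity for the excursions from $v_0$ gives $\E\tau^+_\cov=2\mc(q)\E\zeta$, so $\E\zeta\ge cM^2$ by (F1). The Markov property gives $\P(\zeta>mt)\le\P(\zeta>t)^m$ for integers $m\ge0$. Summing over $m$, we get
\begin{equation}\label{eq:subadd}
\P(\zeta\le t)\le t/\E\zeta ,
\end{equation}
which proves the claim.
\end{proof}

\begin{lem}[The cover and return time]\label{lem:return}
For every network and starting point, $\tau^+_\cov\asymp t_\cov$.
\end{lem}

\begin{proof}
The upper bound follows from (F1) and Markov's inequality. Let $N_v$ be the number of visits to $v$ at times in $[0,\tau_\cov^+)$. For a walk started at $v$, let $K_v$ be the number of excursions from $v$ needed to cover $V$. Then $\E K_v\ge\pi_vt_\cov/3$ by Wald's identity and (F1), and $K_v$ satisfies \eqref{eq:subadd} for the same reason as $\zeta$.

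For $v\ne v_0$, run a walk from $v$ until it hits $v_0$, then through a cover and return tour from $v_0$, and then until it hits $v$. This shows that $K_v$ is stochastically dominated by $N'+N_v$, where $N'$ counts the visits to $v$ in the first part and is independent of $N_v$. Also, $N_v$ stochastically dominates $N'$, because a tour must travel from $v$ back to $v_0$. Hence
\[
\P(N_v\le s)^2\le\P(K_v\le2s)\le \frac{6s}{\pi_vt_\cov}.
\]
This also holds for $v=v_0$, where $N_v=K_v$. If $\tau_\cov^+=\sum_vN_v<\epsilon t_\cov/2$, then the set of $v$ with $N_v\le\epsilon\pi_vt_\cov$ has $\pi$-mass at least $\frac12$. By Markov's inequality this has probability at most $2\sqrt{6\epsilon}$.
\end{proof}

\subsection{Conditioning the hyperbolic Gaussian measure}

In this subsection $\beta$ is fixed. Define
\[
b_i:=\sum_{j\sim i}\beta_{ij}\frac{z_j}{z_i}=Q_ih_i^2,\qquad H:=\diag(b)-(\beta_{ij})_{i,j\in V}.
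\]
Then $Hz=0$ and $\ml_Q=\diag(z)H\diag(z)$. Write $H_I$ for the principal submatrix on $I\subset V$. By the matrix-tree theorem,
\begin{equation}\label{eq:density2}
p^r_\beta(\phi)=(2\pi)^{-\frac{n-1}2}\,e^{\mc(\beta)-\frac12\sum_ib_i}\sqrt{\det H_{V\setminus\{r\}}} .
\end{equation}
This expression does not change when a constant is added to $\phi$. We may therefore view it as a law $\P^r$ on fields modulo constants, and \eqref{eq:density} gives
\begin{equation}\label{eq:reroot}
\frac{d\P^{v}}{d\P^{r}}=\frac{z_v}{z_r}.
\end{equation}
Under $\P^r$ we normalize $z_r=h_r=1$. In particular $\E^rz_v=1$.

\begin{lem}[Two-point law]\label{lem:two}
Fix $x\ne y$ and let $I=V\setminus\{x,y\}$. There are $\kappa>0$ and $\alpha^x,\alpha^y\in[0,\infty)^V$, depending only on $\beta$ and $b_I$, such that
\[
z=\alpha^xz_x+\alpha^yz_y,\qquad R_Q(x,y)=h_xh_y/\kappa .
\]
Under every $\P^r$, the variable $(h_x-h_y)^2/R_Q(x,y)$ has the $\chi^2_1$ law. Under $\P^x$, the conditional density of $s=\phi_y$ given $b_I$ is
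\[
g_\kappa(s):=\sqrt{\frac{\kappa}{2\pi}}\;e^{-s/2-\kappa(\cosh s-1)} .
\]
\end{lem}

\begin{proof}
Fix $\phi_x$ and $\phi_y$. The map $\phi_I\mapsto b_I$ is a bijection onto $\{b_I:H_I\succ0\}$. Its inverse is given by $z_I=H_I^{-1}(\beta_{Ix}z_x+\beta_{Iy}z_y)$, which is positive because $H_I^{-1}$ has positive entries within each connected component of $I$. This formula defines $\alpha^x,\alpha^y$ on $I$, and on $\{x,y\}$ they are the coordinate vectors. The Jacobian matrix of the map is similar to $-H_I$, so its determinant depends only on $b_I$.

Let $s=\phi_y-\phi_x$. The Schur complement of $H$ on $\{x,y\}$ has off-diagonal entry $-\kappa$, where $\kappa=\beta_{xy}+\beta_{xI}H_I^{-1}\beta_{Iy}$. It annihilates $(z_x,z_y)$, so its diagonal entries are $\kappa e^{s}$ and $\kappa e^{-s}$. Therefore
\[
\frac1{R_Q(x,y)}=\kappa z_xz_y,\qquad \det H_{V\setminus\{x\}}=\kappa e^{-s}\det H_I,
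\]
and $b_x+b_y-2\kappa\cosh s$ depends only on $b_I$. By \eqref{eq:density2} and \eqref{eq:reroot}, the density of $s$ given $b_I$ under $\P^r$ is proportional to
\[
\big(\alpha^x_re^{-s/2}+\alpha^y_re^{s/2}\big)e^{-\kappa\cosh s}.
\]
So $|s|$ has density proportional to $\cosh(s/2)e^{-2\kappa\sinh^2(s/2)}$. This says that
\[
4\kappa\sinh^2(s/2)=\frac{(h_x-h_y)^2}{R_Q(x,y)}
\]
is $\chi_1^2$. The same substitution gives the normalizing constant of $g_\kappa$.
\end{proof}

We draw two consequences. The first controls $h$ when $M(\beta)$ is small. The second shows that an unusually small value of $h_v$ can be undone without changing $M(Q)$ by much.

\begin{lem}[Self-normalized chaining]\label{lem:chain}
There is a universal $C_1$ such that $\E\big[\osc h/\max h\big]\le C_1M(\beta)$.
\end{lem}

\begin{proof}
Since $1/Q_{ij}=h_ih_j/\beta_{ij}$, we have $R_Q\le(\max h)^2R_\beta$. By Lemma~\ref{lem:two}, the field $h/\max h$ satisfies the hypothesis of (F3) with $q=\beta$.
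\end{proof}

\begin{lem}[Shifting one coordinate]\label{lem:shift}
For $v\ne v_0$, $K>0$ and $\epsilon\in(0,1)$,
\[
\P\big(h_v\le\epsilon,\ K\le M(Q)<2K\big)\le\sqrt\epsilon\;\P\big(K\le M(Q)<2K/\epsilon\big).
\]
\end{lem}

\begin{proof}
Condition on $b_I$ in Lemma~\ref{lem:two}, with $(x,y)=(v_0,v)$. On the event on the left, $s=\phi_v\ge\log(1/\epsilon)$. Replace $s$ by $s'=s-\log(1/\epsilon)\in[0,s]$. Then $g_\kappa(s)\le\sqrt\epsilon\,g_\kappa(s')$. Each $z_i=\alpha^{v_0}_i+\alpha^v_ie^s$ is multiplied by a factor in $[\epsilon,1]$. By (F2), $M(Q)$ is multiplied by a factor in $[1,1/\epsilon]$. So the shift maps the event on the left into the event on the right.
\end{proof}

Now, given $\phi$, run the chain $Y$ with conductances $Q$. Put
\[
h_v(t):=\sqrt{h_v^2+2\ell_v(t)},\qquad\theta_v(t):=\frac{h_v(t)}{h_v},\qquad
\beta_{ij}(t):=\beta_{ij}\theta_i(t)\theta_j(t)=Q_{ij}h_i(t)h_j(t),
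\]
and $\lambda(t):=h_{v_0}(t)=\sqrt{1+2t}$. Multiply each holding time of $Y$ at a vertex $v$ by $2/h_v^2$. Let $\mf_t$ be generated by this rescaled path, stopped when its time at $v_0$ reaches $2t$. Its total time at $v$ is then $\theta_v(t)^2-1$. Hence $\theta(t)$, $\beta(t)$ and the set of unvisited vertices are $\mf_t$-measurable.

\begin{lem}[The posterior law]\label{lem:restart}
Given $\mf_t$, the field $h(t)/\lambda(t)$ has the law of $e^{-\phi}$ under $p^{v_0}_{\beta(t)}$. The conductances associated with it are $\lambda(t)^2Q$. The same holds at finite stopping times with countably many values.
\end{lem}

\begin{proof}
Given $\phi$, the rescaled path jumps from $i$ to $j$ at rate $\beta_{ij}z_j/(2z_i)$, and its total rate at $i$ is $b_i/2$. The path starts and ends at $v_0$, so the ratios $z_j/z_i$ cancel from its likelihood. As a function of $\phi$, the likelihood is therefore proportional to $\exp(-\frac12\sum_i(\theta_i^2-1)b_i)$. By \eqref{eq:density2}, the posterior density is proportional to
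\[
\exp\Big(-\frac12\sum_i\theta_i^2b_i\Big)\sqrt{\det H_{V\setminus\{v_0\}}}.
\]
The weights $\beta(t)$ and the field $h(t)/\lambda(t)$ have $\theta_i^2b_i$ in place of $b_i$, and $\diag(\theta)H\diag(\theta)$ in place of $H$. So this is \eqref{eq:density2} for the weights $\beta(t)$. For a stopping time, decompose according to its value.
\end{proof}

\subsection{A Ding--Lee--Peres theorem for reinforced walks}

\begin{thm}[The cover time and the hyperbolic field]\label{thm:main}
For every connected graph, every starting point and all positive weights $\beta$, we have $M(Q)\asymp\osc e^{-\phi}$ and
\[
\tau_\cov^+\asymp t_\cov\asymp\mc(Q)\,\big(\osc e^{-\phi}\big)^2 .
\]
The same holds for the ERRW with arbitrary positive initial weights.
\end{thm}

\begin{proof}
Fix $\beta$ and $\delta\in(0,\frac12)$, and write $M=M(Q)$.

\medskip\noindent\textbf{Step 1. The bound $\osc h\lesssim M$.}
Let $\epsilon=\delta/(2C_1)$. Suppose first that $M(\beta)\le\epsilon$. By Lemma~\ref{lem:chain}, with probability at least $1-\delta$,
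\[
\osc h/\max h\le C_1M(\beta)/\delta\le\tfrac12 .
\]
As $h_{v_0}=1$, this gives $\frac12\le h\le2$. So $Q\le4\beta$, hence $M(\beta)\le2M$, and $\osc h\le4C_1M/\delta$.

Suppose now that $M(\beta)>\epsilon$. By (F2), $M(\beta(t))$ decreases from $M(\beta)$ to $0$ as $t$ runs over $(0,\infty)$. Let $\sigma$ be the smallest $t\in\{2^k:k\in\mathbb Z\}$ with $M(\beta(t))\le\epsilon$. This is a stopping time. By Lemmas~\ref{lem:restart} and~\ref{lem:chain}, with probability at least $1-\delta$,
\begin{equation}\label{eq:flat}
\tfrac14(1+2\sigma)\le h_v^2+2\ell_v(\sigma)\le4(1+2\sigma)\qquad\text{for all }v .
\end{equation}
Let $\Lambda=\max\{\Lambda(\delta),\epsilon^{-2}\}$, and let $t_*$ be the power of $2$ in $[\Lambda M^2,2\Lambda M^2)$. By Lemma~\ref{lem:local}(a), applied given $\phi$, with probability at least $1-\delta$ we have $t_*\le2\ell_v(t_*)\le3t_*$ for all $v$.

Assume that both events occur. Then $\beta(t_*)\ge t_*Q$, so $M(\beta(t_*))\le\Lambda^{-1/2}\le\epsilon$, and therefore $\sigma\le t_*$. Now \eqref{eq:flat} gives
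\[
\tfrac14-3t_*\le h_v^2\le4(1+2t_*)\qquad\text{for all }v .
\]
If $t_*\le\frac1{24}$, the left inequality gives $\beta\ge Q/8$. Then $M(\beta)\le\sqrt8M\le\sqrt{8t_*/\Lambda}\le\epsilon$, a contradiction. So $t_*>\frac1{24}$, and the right inequality gives $(\osc h)^2\le104\,t_*\le208\Lambda M^2$.

\medskip\noindent\textbf{Step 2. The reverse bound when $M$ is large.}
We show that a vertex which stays unvisited for a long time has a large value of $h$. For $j\ge0$ let $t_j=(4^j-1)/2$, so that $\lambda(t_j)=2^j$. Fix an order on $V$, and let $w_j$ be the first vertex $w\ne v_0$ with $\ell_w(t_j)=0$, if there is one. For a constant $K$, define $J\ge0$ on the event $\{M\ge K\}$ by
\[
K2^J\le M<K2^{J+1}.
\]
By Lemma~\ref{lem:local}(b), applied given $\phi$, the probability that $M\ge K$ and $w_J$ does not exist is at most $C/K^2$. Choose $K=K(\delta)$ so that this is at most $\delta$.

The vertex $w_j$ is $\mf_{t_j}$-measurable, and $h_{w_j}(t_j)=h_{w_j}$. Also, $M(\lambda(t_j)^2Q)=M/2^j$. By Lemma~\ref{lem:restart} we may apply Lemma~\ref{lem:shift} given $\mf_{t_j}$. For $\epsilon\in(0,1)$ this yields
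\[
\P\big(J=j,\ w_j\text{ exists},\ h_{w_j}\le\epsilon2^j\big)\le\sqrt\epsilon\;\P\big(K2^j\le M<K2^{j+1}/\epsilon\big).
\]
Any value of $M$ lies in at most $2+\log_2(1/\epsilon)$ of the intervals on the right. So the sum over $j$ is at most $\sqrt\epsilon\,(2+\log_2(1/\epsilon))$, which is at most $\delta$ for a suitable $\epsilon=\epsilon(\delta)$. Thus, outside an event of probability $2\delta$,
\begin{equation}\label{eq:witness}
M\ge K\quad\Longrightarrow\quad w_J\text{ exists and }h_{w_J}\ge\frac{\epsilon M}{2K}.
\end{equation}
If moreover $M\ge K_1:=4K/\epsilon$, then $\osc h\ge h_{w_J}-1\ge\epsilon M/(4K)$.

\medskip\noindent\textbf{Step 3. The reverse bound when $M\le K_1$.}
Fix the deterministic time $t=\Lambda(\delta)K_1^2$, and write $\lambda=\lambda(t)$. By Lemma~\ref{lem:local}(a), outside an event of probability $\delta$,
\begin{equation}\label{eq:fluct}
M\le K_1\quad\Longrightarrow\quad \max_v|\ell_v(t)-t|\ge\sqrt t\,M/\Lambda(\delta).
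\end{equation}
Let $m_v=\log(\theta_v(t)/\lambda)$. Let $w$ be the first vertex that maximizes $|m_v|$, and let $m=|m_w|$. These are $\mf_t$-measurable. If $m>0$, then $w\neq v_0$, and by Lemmas~\ref{lem:restart} and~\ref{lem:two} the law of $\phi_w-m_w$ given $\mf_t$ is a mixture of the densities $g_\kappa$. Maximizing over $\kappa$ gives
\[
g_\kappa(s)\le\frac1{\sqrt{2\pi e}\,|e^s-1|}\le\frac14\Big(1+\frac1{|s|}\Big).
\]
On the event $|\phi_w|<\delta\min\{m,1\}$ we have $|\phi_w-m_w|\ge m/2$. So this event has probability at most $2\delta$. Outside it, $\Phi:=\|\phi\|_\infty\ge\delta\min\{m,1\}$.

Assume this inequality, \eqref{eq:fluct}, and $M\le K_1$. If $\Phi<\delta$, then $m\le\Phi/\delta<1$. The identity
\[
2(\ell_v(t)-t)=\lambda^2\big(e^{2m_v-2\phi_v}-1\big)-\big(e^{-2\phi_v}-1\big)
\]
then gives $\max_v|\ell_v(t)-t|\le C\lambda^2\Phi/\delta$. If instead $\Phi\ge\delta$, then $M\le K_1\min\{\Phi,1\}/\delta$. In both cases $M\le K_2\min\{\Phi,1\}$, where $K_2$ depends only on $\delta$. Finally, $\osc h\ge1-e^{-\Phi}\ge\frac12\min\{\Phi,1\}$.

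\medskip\noindent\textbf{Step 4. Conclusion.}
Steps 1--3 give $M(Q)\asymp\osc h$. The statement about cover times follows from (F1) and from Lemma~\ref{lem:return} applied given $Q$. No constant depends on $\beta$, so averaging over $\beta$ proves the result for the ERRW.
\end{proof}

\begin{remark}
The random factors cannot be replaced by constants. For a single edge, $t_\cov=1$, whereas $\mc(Q)(\osc h)^2$ has the $\chi^2_1$ law.
\end{remark}

\subsection{Reading the cover time from the visit frequencies}

The field $\phi$ is not a function of the ERRW trajectory. We can eliminate it by using an independence property found by Ding and Anantharam~\cite{da}. Their $\psi$-field equals $b/2$ away from the root. Here $\chi^2_k$ denotes the chi-square law with a real number $k>0$ of degrees of freedom.

\begin{lem}[Independence of the vertex field]\label{lem:indep}
For the ERRW, given $Q$, the variables $b_v$ with $v\ne v_0$ are independent, and $b_v\sim\chi^2_{a_v+1}$. The variable $b_{v_0}=Q_{v_0}$ has law $\chi^2_{a_{v_0}}$ and is independent of $Q/Q_{v_0}$.
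\end{lem}

\begin{proof}
Substitute $\beta_{ij}=Q_{ij}h_ih_j$ in the joint density of $(\beta,\phi)$. The density of $(Q,(h_v)_{v\ne v_0})$ is proportional to
\[
\sqrt{D(Q)}\,\prod_eQ_e^{a_e-1}\prod_vh_v^{a_v}e^{-Q_vh_v^2/2}.
\]
Since $b_v=Q_vh_v^2$, the first claim follows. Integrating out $h$ leaves $e^{-Q_{v_0}/2}$ times a function of $Q$ that is homogeneous of degree $a_{v_0}/2-|E|$. This gives the second claim.
\end{proof}

Define the coupon-collector term $\cc(\pi):=\max_j\log(j+1)/\pi_{(j)}$.

\begin{thm}[The cover time in terms of $\pi$]\label{thm:pi}
For the ERRW on any connected graph, with any positive initial weights,
\begin{equation}\label{eq:pi}
t_\cov\asymp\cc(\pi)+\max_{u,v}\Big(\sqrt{\frac{a_u}{\pi_u}}-\sqrt{\frac{a_v}{\pi_v}}\Big)^2,
\end{equation}
and
\begin{equation}\label{eq:pistar}
\frac1{2\pi_*}\le t_\hit\le t_\cov\lesssim\max_v\frac{a_v+1}{\pi_v}.
\end{equation}
In particular $t_\cov\asymp t_\hit\asymp1/\pi_*$, with constants that depend only on an upper bound for the $a_v$.
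\end{thm}

\begin{proof}
For $x\ne y$ we have $R_Q(x,y)\ge1/Q_x$. By the commute time identity this gives $t_\hit\ge1/(2\pi_*)$. For $j\ge2$, apply Sudakov's minoration to the $j$ vertices of smallest frequency. Together with (F1), and with the preceding bound for $j=1$, this gives
\begin{equation}\label{eq:coupon}
t_\cov\ge c\,\cc(\pi).
\end{equation}

Since $2\mc(Q)h_v^2=b_v/\pi_v$, Theorem~\ref{thm:main} says that $t_\cov\asymp(\osc\sqrt{b/\pi})^2$. For $X\sim\chi_k^2$, the Chernoff bound gives $\P(|\sqrt X-\sqrt k|>s)\le2e^{-s^2/2}$. By Lemma~\ref{lem:indep}, $b$ is independent of $\pi$, so
\[
\P\big(|\sqrt{b_v}-\sqrt{a_v}|>1+s\mid\pi\big)\le2e^{-s^2/2}.
\]
Take $s$ to be a large multiple of $\sqrt{\log(j+1)}$ for the vertex of rank $j$, and sum over $j$. We obtain
\[
\big|\osc\sqrt{b/\pi}-\osc\sqrt{a/\pi}\,\big|\le2\max_v\frac{|\sqrt{b_v}-\sqrt{a_v}|}{\sqrt{\pi_v}}\lesssim\sqrt{\cc(\pi)} .
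\]
With \eqref{eq:coupon}, this proves \eqref{eq:pi}.

By (F1), the last bound in \eqref{eq:pistar} amounts to $M(Q)^2\lesssim\max_v(a_v+1)/Q_v$. Fix $\delta$, and take $K$, $\epsilon$ and $w=w_J$ as in \eqref{eq:witness}. With probability at least $1-\delta$ we have $(a_{v_0}+1)/Q_{v_0}\ge\delta$, which settles the case $M(Q)<K$.

The vertex $w$ is a function of $(Q,Y)$, and the law of $Y$ given $(\beta,\phi)$ depends only on $Q$. So $b_w\sim\chi^2_{a_w+1}$ given $(Q,Y)$ whenever $w$ is defined, by Lemma~\ref{lem:indep}. Hence $b_w\le(a_w+1)/\delta$ outside an event of probability $\delta$. If $M(Q)\ge K$, then \eqref{eq:witness} gives
\[
\frac{a_w+1}{Q_w}=\frac{(a_w+1)h_w^2}{b_w}\ge\frac{\delta\epsilon^2}{4K^2}M(Q)^2 . \qedhere
\]
\end{proof}

\begin{remark}[Trajectory length]
The estimator of~\cite{da} needs $m$ transitions out of each vertex. Given $Q$, collecting them takes expected time of order $t_\cov+m/\pi_*$~\cite{cdl}. For bounded degrees and weights, Theorem~\ref{thm:pi} shows that this is $\asymp m/\pi_*$ for every $m\ge1$.
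\end{remark}

\subsection{Exact orders for classical graph families}\label{sec:families}

Theorem~\ref{thm:main} reduces the cover time to the extremes of $h$. We now estimate them. In this subsection the constants $c,C$, and those implicit in $\lesssim$, may depend on the fixed parameters of each statement, but not otherwise on the graph.

\subsubsection{Moment bounds}

\begin{lem}[Gradients]\label{lem:grad}
Fix $\beta$, a set $S$ of edges and numbers $s_e>0$. For any root,
\[
\E\exp\Big(\sum_{e=\{i,j\}\in S}s_e|\phi_i-\phi_j|\Big)\le\prod_{e\in S}\sqrt2\,\Big(2+\frac{4s_e}{\beta_e}\Big)^{s_e}.
\]
\end{lem}

\begin{proof}
Put $x_e=\cosh(\phi_i-\phi_j)-1$. Halving $\beta$ on $S$ reduces $D(Q)$ by a factor of at most $2^{|S|}$. Since \eqref{eq:density} integrates to one for the halved weights, $\E\exp(\frac12\sum_{e\in S}\beta_ex_e)\le2^{|S|/2}$; this is the generating function bound of~\cite{da}. Now use $e^{|\phi_i-\phi_j|}\le2+2x_e\le(2+4s_e/\beta_e)\,e^{\beta_ex_e/(2s_e)}$.
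\end{proof}

For Gamma weights the right side has finite mean exactly when every $s_e<a_e$. The bound grows exponentially with $|S|$, so at large distances we use a different one. For conductances $\rho$ and a signed measure $\nu$ of total mass zero, let $\me_\rho(\nu)$ be the minimum of $\sum_ef_e^2/\rho_e$ over flows $f$ with divergence $\nu$. Let $\mr_\rho:=\max_{x,y}R_\rho(x,y)$. For a probability measure $\mu'$, let $\P^{\mu'}$ denote the law in which the root is drawn from $\mu'$, independently of $\beta$.

\begin{lem}[Averages of the field]\label{lem:tilt}
Assume one of the following.
\begin{enumerate}
\item[(i)] The weights $\beta$ are deterministic, and $\rho=\beta$.
\item[(ii)] We have $\beta=\Gamma+y$, where the $\Gamma_e\sim\Gamma(a_e,1)$, $e\in E$, are independent with $a_e>1$, and $y\ge0$ is deterministic and may charge pairs outside $E$. Here $\rho_e=a_e-1$ for $e\in E$.
\end{enumerate}
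Let $\mu,\mu'$ be probability measures on $V$, and let $p>0$ satisfy $3\mr_\rho+2p\sqrt{\mr_\rho\,\me_\rho(\mu-\mu')}\le\frac12$. Then
\[
\E^{\mu'}\exp\big(p\langle\mu-\mu',\log h\rangle\big)\le2^{p/2}.
\]
\end{lem}

\begin{proof}
By Fatou's lemma we may add a small positive constant to every $\beta_e$, $e\in E$, keeping $\rho$ fixed. Then all quantities below are integrable, by Lemma~\ref{lem:grad}. Put $\nu=p(\mu-\mu')$ and $F=\prod_xh_x^{\nu_x}$.

First fix the root $r$. We claim that
\begin{equation}\label{eq:invQ}
\E^r[1/Q_e\mid h]\le\frac{h_i^2+h_j^2}{2\rho_e},\qquad e=\{i,j\}\in E .
\end{equation}
In case (i) this follows from $2h_ih_j\le h_i^2+h_j^2$. In case (ii), given $h$ and the other weights, $\Gamma_e$ has the Gamma density with shape $a_e$ and rate $\cosh(\phi_i-\phi_j)$, tilted by the increasing factor $\sqrt{D(Q)}$. So the conditional mean of $1/\Gamma_e$ is at most $\cosh(\phi_i-\phi_j)/(a_e-1)$, which gives \eqref{eq:invQ}.

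Let $\mg$ be the inverse of $\ml_Q$ on $V\setminus\{r\}$, extended by zero, and let $v\ne r$. Apply Lemma~\ref{lem:two} with $(x,y)=(r,v)$, and regard $h$ as a function of $s=\phi_v$ with $\beta$ and $b_I$ fixed. Then $\mg_{vv}=e^{-s}/\kappa$. The function $i\mapsto-\partial_s\log h_i=\alpha^v_iz_v/z_i$ is $Q$-harmonic on $I$, because $H\alpha^v$ vanishes there. It equals $0$ at $r$ and $1$ at $v$, so it is $\mg_{iv}/\mg_{vv}$. Hence
\[
\partial_s(\mg_{vv}F)=-\big(\mg_{vv}+(\mg\nu)_v\big)F .
\]
Integration by parts against $g_\kappa$ shows that the left side has the same mean as
\[
\big(\tfrac12+\kappa\sinh s\big)\mg_{vv}F=\tfrac12\big(\mg_{vv}+1-h_v^2\big)F.
\]
Writing $\tE^r[\,\cdot\,]=\E^r[F\,\cdot\,]/\E^rF$, we obtain the Ward identity
\begin{equation}\label{eq:ward}
\tE^r h_v^2=1+\tE^r\big[3\mg_{vv}+2(\mg\nu)_v\big].
\end{equation}
Let $B=\max_v\tE^rh_v^2$. Use Thomson's principle with the flows that are optimal for $\rho$. Since $F$ depends only on $h$, \eqref{eq:invQ} gives $\tE^r\mg_{vv}\le B\mr_\rho$ and $\tE^r\langle\nu,\mg\nu\rangle\le B\me_\rho(\nu)$. Also, $(\mg\nu)_v^2\le\mg_{vv}\langle\nu,\mg\nu\rangle$. So \eqref{eq:ward} and the hypothesis on $p$ give $B\le1+B/2$, that is, $B\le2$.

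Now draw $r$ from $\mu'$, and let $\tE$ be the expectation for the joint law tilted by $F$. By Jensen's inequality,
\[
\log\E^{\mu'}F\le\tE\log F=p\,\tE\langle\mu,\log(h/h_r)\rangle+p\,\tE\big[\langle\mu',\phi\rangle-\phi_r\big].
\]
The first term is at most $\frac p2\log2$, since $B\le2$ for every root. By \eqref{eq:reroot}, given the field modulo constants, the root has law proportional to $\mu'(r)e^{\phi_r}$. This tilt of $\mu'$ increases the mean of $\phi$, so the second term is nonpositive.
\end{proof}

\begin{lem}[Removing a vertex]\label{lem:remove}
Fix $\beta$ and $v\ne r$. Under $\P^r$, the variable $b_v$ has density $(2\pi b)^{-1/2}e^{-(b-\beta_v)^2/(2b)}$. Given $b_v$, the field on $V\setminus\{v\}$ has law $p^r_{\beta'}$, where $\beta'_{ij}=\beta_{ij}+\beta_{iv}\beta_{vj}/b_v$ for $i\ne j$.
\end{lem}

\begin{proof}
Change variables by $z_v=\sum_j\beta_{vj}z_j/b_v$, so that $|d\phi_v|=db_v/b_v$. The matrix $H'$ associated with $\beta'$ is the Schur complement of $H$ on $V\setminus\{v\}$. Hence $\det H_{V\setminus\{r\}}=b_v\det H'_{V\setminus\{r,v\}}$, and
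\[
\langle\mathbf 1,H\mathbf 1\rangle=\langle\mathbf 1,H'\mathbf 1\rangle+(b_v-\beta_v)^2/b_v .
\]
The exponent in \eqref{eq:density2} equals $-\frac12\langle\mathbf 1,H\mathbf 1\rangle$, so the density factorizes as claimed.
\end{proof}

\subsubsection{Tori and expanders}

Let $\partial U$ be the set of edges that leave $U$.

\begin{thm}[The exact exponent]\label{thm:torus}
Fix $\Delta\ge3$, $c_0>0$ and $\gamma\in(\frac12,1]$. There is $a_0=a_0(\Delta,c_0,\gamma)$ with the following property. Let $G$ be $\Delta$-regular, and suppose that
\[
|\partial U|\ge c_0|U|^\gamma\quad(1\le|U|\le n/2),\qquad |\partial U|>\Delta\quad(2\le|U|\le n/2).
\]
If all initial weights equal a fixed $a\ge a_0$, then
\[
\tau_\cov\asymp t_\cov\asymp n^{1+\frac2{a\Delta}} .
\]
\end{thm}

The torus $(\mathbb Z/L\mathbb Z)^d$ with $d\ge3$ and $L$ large satisfies the first hypothesis with $\gamma=1-1/d$. This implies the second for $|U|\ge L$. A set with $2\le|U|<L$ meets at least $2d-1$ axis-parallel cycles, so $|\partial U|\ge4d-2>2d$. A random $\Delta$-regular graph with $\Delta\ge4$ satisfies both hypotheses with high probability, since it is an expander in which every set $U$ of bounded size spans at most $|U|$ edges.

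\begin{proof}
We may assume that $n$ is large, as this excludes only finitely many graphs.

\medskip\noindent\textbf{Step 1. Energy bounds.}
Fix a vertex $v$. Let $G'$ be the graph induced on $V'=V\setminus\{v\}$, with edge boundary $\partial'$. For $U\subset V'$, let $e(U)$ be the number of neighbors of $v$ in $U$. If $1\le|U|\le n-3$, then $\Delta<|\partial(U\cup\{v\})|=|\partial'U|+\Delta-e(U)$, that is,
\begin{equation}\label{eq:cut}
|\partial'U|\ge e(U)+1 .
\end{equation}
In particular $G'$ is connected, and $|\partial'U|\ge|\partial U|/2$.

Let $k=2/(2\gamma-1)$. On both $G$ and $G'$, isoperimetry gives the Sobolev inequality
\[
\|g-\operatorname{median}(g)\|_k\le C\|\nabla g\|_2 .
\]
Indeed, for $g\ge0$ supported on at most half of the vertices, the coarea formula gives $\|g\|_{1/\gamma}\le C\|\nabla g\|_1$. Apply this to $(g-\operatorname{median}(g))_\pm^{\gamma k}$ and use the Cauchy--Schwarz inequality. By duality there is $C_0=C_0(\Delta,c_0,\gamma)$ such that, with unit conductances on either graph,
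\begin{equation}\label{eq:energy}
\me_1(\mu-\mu')\le C_0\epsilon^{2/k}
\end{equation}
whenever all atoms of the probability measures $\mu$ and $\mu'$ are at most $\epsilon$. Taking $\epsilon=1$ gives $\mr_1\le C_0$. Set $a_0=\max\{7,1+30C_0\}$. Then $\mr_\rho\le\frac1{30}$ for $\rho\equiv a-1$, on both graphs.

\medskip\noindent\textbf{Step 2. The total conductance and the return time.}
Lemma~\ref{lem:tilt} with $p=6$ and two point masses gives $\E^rh_x^6\le8$ for all $r$ and $x$. By \eqref{eq:reroot}, $\E^rz_x^6=\E^xh_r^5\le8$. Since $a\ge7$, H\"older's inequality shows that $Q_e$ and $1/Q_e$ are bounded in $L^2$. As $\mc(Q)\ge|E|^2/\sum_eQ_e^{-1}$, we get $\mc(Q)\asymp n$.

By Thomson's principle and $\mr_1\le C_0$, the resistances $R_Q(v_0,x)$ are also bounded in $L^2$. Given $Q$, the mean hitting time of $v_0$ from any vertex is at most $\sum_xQ_xR_Q(v_0,x)$, which has expectation at most $Cn$. So $\tau^+_\cov-\tau_\cov\lesssim n$. By Theorem~\ref{thm:main}, it remains to prove that
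\[
\max h\asymp n^{1/(a\Delta)} .
\]
Both directions use the identity
\begin{equation}\label{eq:hv}
h_v=b_v\Big/\sum_{j\sim v}\frac{\beta_{vj}}{h_j}.
\end{equation}

\medskip\noindent\textbf{Step 3. The lower bound on $\max h$.}
On an independent set of vertices, the $\beta_v$ are independent $\Gamma(a\Delta,1)$ variables. There is such a set in $V\setminus\{v_0\}$ of size at least $(n-1)/(\Delta+1)$. So the vertex $v\ne v_0$ that minimizes $\beta_v$ satisfies $\beta_v\lesssim n^{-1/(a\Delta)}$. Given $\beta$, the denominator in \eqref{eq:hv} has mean $\beta_v$, and $\P(b_v\le x\mid\beta)\le\sqrt x$ by Lemma~\ref{lem:remove}. Hence $h_v\gtrsim n^{1/(a\Delta)}$.

\medskip\noindent\textbf{Step 4. Moments of the neighbors of a vertex.}
Fix $v\ne v_0$. Let $u$ be the uniform measure on $V'$, and put $\hat h=h\,e^{-\langle u,\log h\rangle}$. Let $\omega=1+\frac1{3\Delta}$ and $\xi=\omega a>a$. We claim that, for every set $S$ of neighbors of $v$,
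\begin{equation}\label{eq:nbr}
\E^u\Big[\prod_{j\in S}\hat h_j^{\,\xi}\ \Big|\ (\beta_{vj})_{j\sim v},\,b_v\Big]\le C .
\end{equation}
By Lemma~\ref{lem:remove}, the law of $b_v$ given $\beta$ and the root depends only on $\beta_v$. So under this conditioning the root is still uniform on $V'$, and the field on $V'$ is of the type in Lemma~\ref{lem:tilt}(ii), on the graph $G'$.

Assume $S\ne\emptyset$, and let $\epsilon>0$ be a small constant. Let $W$ be the set of vertices of $V'$ within distance $\lceil\Delta/\epsilon\rceil+1$ of $v$. We look for a flow $f$ in the graph induced on $W$ such that
\[
|f_e|\le\frac\Delta{\Delta+1},\qquad \operatorname{div}f=\mathbf 1_S-|S|\mu,
\]
where $\mu$ is a probability measure with $|S|\mu\le\epsilon$ pointwise. By the max-flow min-cut theorem, such a flow exists if
\[
|S\cap U|\le\frac{\Delta}{\Delta+1}|\partial_WU|+\epsilon|U|\qquad\text{for all }U\subset W,
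\]
where $\partial_W$ is the edge boundary within $W$. It suffices to check this for connected $U$ that meet $S$ and have $|U|<\Delta/\epsilon$. For these sets $\partial_WU=\partial'U$, and the inequality follows from \eqref{eq:cut} and $|S\cap U|\le e(U)\le\Delta$.

Summation by parts gives
\[
\prod_{j\in S}\hat h_j^{\,\xi}\le\exp\Big(\xi\sum_{e=\{i,j\}}|f_e|\,|\phi_i-\phi_j|\Big)\cdot\exp\big(\xi|S|\langle\mu-u,\log h\rangle\big).
\]
Apply H\"older's inequality with the conjugate exponents $\omega$ and $3\Delta+1$. The flow uses a bounded number of edges, and $\omega\xi|f_e|\le a\omega^2\Delta/(\Delta+1)<a$. Since $\beta'_e\ge\beta_e$, Lemma~\ref{lem:grad} shows that the first factor is bounded in $L^\omega$. For the second factor use Lemma~\ref{lem:tilt} with $p=(3\Delta+1)\xi|S|$. By \eqref{eq:energy} and $\mr_\rho\le\frac1{30}$, its hypothesis holds if $\epsilon$ is a small enough constant and $n$ is large. This proves \eqref{eq:nbr}.

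\medskip\noindent\textbf{Step 5. The upper bound on $\max h$.}
By \eqref{eq:hv}, the event $\hat h_v\ge x$ forces $\hat h_j\ge x\beta_{vj}/b_v$ for all $j\sim v$. Apply Markov's inequality and \eqref{eq:nbr} with $S=\{j:x\beta_{vj}>1\}$. This gives
\[
\P^u(\hat h_v\ge x)\le C\,\E\Big[(1+b_v)^{\xi\Delta}\prod_{j\sim v}\min\{1,(x\beta_{vj})^{-\xi}\}\Big].
\]
By Lemma~\ref{lem:remove}, given $\beta$, the density of $\sqrt{b_v}$ at $\sqrt{\beta_v}+s$ is at most $e^{-s^2/2}$ for $s\ge0$. So $\E[(1+b_v)^{\xi\Delta}\mid\beta]\le C\prod_{j\sim v}(1+\beta_{vj})^{\xi\Delta}$. The $\beta_{vj}$ are independent $\Gamma(a,1)$ variables, and $\xi>a$. Therefore
\[
\P^u(\hat h_v\ge x)\le C\Big(\int_0^\infty y^{a-1}\min\{1,(xy)^{-\xi}\}\,dy\Big)^\Delta\le Cx^{-a\Delta}.
\]

We now return to the root $v_0$. By Step 2, the event $\Omega=\{\sum_ih_i\le K(n-1)\}$ has probability at least $1-C/K$. On $\Omega$, Jensen's inequality gives $h\le K\hat h$ and $d\P^u/d\P^{v_0}=\langle u,z\rangle\ge1/K$. Hence
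\[
\P(\Omega,\ h_v\ge Kx)\le K\,\P^u(\hat h_v\ge x)\le CKx^{-a\Delta}.
\]
The event $\Omega$ does not depend on $v$, so a union bound gives $\max h\lesssim n^{1/(a\Delta)}$.
\end{proof}

\subsubsection{Graphs of large degree}

The last result removes the degree from the exponential factor in the bound of~\cite{da}, and it settles the hypercube for every strength of reinforcement. Its first part uses a path argument in the spirit of~\cite{ds}.

\begin{cor}\label{cor:dense}
Fix $0<\underline a\le\overline a$, and assume that $\underline a\le a_e\le\overline a$ for all $e$.
\begin{enumerate}
\item[(a)] On every connected graph, $c\,n\log n\le t_\cov\lesssim n^Ce^{C\,\diam}$.
\item[(b)] Fix $K_0$. If $\mr_1\le K_0/\log n$, then $t_\cov\lesssim t_\cov(1)$, where $t_\cov(1)$ is the cover time of simple random walk. In particular, $t_\cov\asymp n\log n$ on the hypercube and on the complete graph.
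\end{enumerate}
\end{cor}

\begin{proof}
(a) The lower bound is \eqref{eq:coupon}, since $\pi_{(\lceil n/2\rceil)}\le2/n$. Lemma~\ref{lem:grad}, applied along a shortest path with $s_e=\underline a/2$, gives $\E h_v^{\underline a/2}\le C^{\diam}$. So $\max h\lesssim n^{2/\underline a}e^{C\,\diam}$. Since $\E z_v=1$, we also have $\mc(Q)\le\mc(\beta)(\sum_vz_v)^2\lesssim n^4$. Now apply Theorem~\ref{thm:main}.

(b) By (a) we may assume that $n$ is large. Let $\epsilon=e^{-4K_0}/(2e)$, and choose a constant $y>0$ with $\P(\beta_e<y)\le\epsilon$ for all $e$. Let $\ml'$ be the unweighted Laplacian of the edges with $\beta_e<y$. On the orthogonal complement of the constants, $\ml_1^{-1/2}\ml'\ml_1^{-1/2}$ is a sum of independent positive semidefinite matrices of norm at most $\mr_1$, and its mean has norm at most $\epsilon$. By the matrix Chernoff bound \cite[Theorem 1.1]{tropp}, its norm exceeds $\frac12$ with probability at most $n(2e\epsilon)^{1/(2\mr_1)}\le1/n$.

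Outside this event $\ml_\beta\succeq\frac y2\ml_1$, so $\mr_\beta\le C/\log n$ and $M(\beta)\le CM(1)$. For such $\beta$, Lemma~\ref{lem:tilt}(i) gives $\E^r[h_v^p\mid\beta]\le2^{p/2}$ for all $r$ and $v$, with $p=c\log n$. Hence $\max h\lesssim1$. By \eqref{eq:reroot}, also $\E[z_v^2\mid\beta]\le\sqrt2$, so $\mc(Q)\lesssim|E|$. Finally, $M(Q)\le(\max h)M(\beta)$ by (F2), and (F1) gives $t_\cov\lesssim|E|M(1)^2\le Ct_\cov(1)$. The hypercube and the complete graph both have $\mr_1=O(1/\log n)$ and $t_\cov(1)=O(n\log n)$.
\end{proof}

Table~\ref{tab} compares these results with the earlier bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Graph} & \textbf{Upper bound in \cite{da}} & \textbf{Order of $t_\cov$}\\
\hline
Any graph & $n^3\log n\cdot d_{\max}^{O(\diam)}$ & $\mc(Q)(\osc e^{-\phi})^2$\\
\hline
Bounded degree & $e^{O(\diam)}$ & $1/\pi_*$\\
\hline
Torus, $d\ge3$, $a\ge a_0$ & $e^{O(n^{1/d})}$ & $n^{1+1/(da)}$\\
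\hline
Random $\Delta$-regular, $\Delta\ge4$, $a\ge a_0$ & $\mathrm{poly}(n)$ & $n^{1+2/(a\Delta)}$\\
\hline
Hypercube, any $a>0$ & $n^{O(\log\log n)}$ & $n\log n$\\
\hline
\end{tabular}
\caption{Cover times of the ERRW with a fixed initial weight $a$.}\label{tab}
\end{table}

\section{Open Problems and Future Directions}

We have expressed the cover time of the ERRW through the extremes of its hyperbolic field and through its visit frequencies, and we have evaluated it on several families of graphs. The following questions are left open.

\medskip\noindent\textbf{Question 1. The Limit Law on the Torus}

In Theorem~\ref{thm:torus}, the order of the cover time is set by vertices whose incident weights $\beta_e$ are all small. This suggests that $\tau_\cov/n^{1+1/(da)}$ converges in law to a Fr\'echet distribution of index $da$. Is this true, and for which $a$ below $a_0$ does the exponent persist?

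\medskip\noindent\textbf{Question 2. Covering Without Returning}

On general graphs our results concern $t_\cov$ and $\tau^+_\cov$. With arbitrary weights $\tau_\cov$ can be much smaller, for instance if a very heavy edge is reached last. Is $\tau_\cov\asymp1/\pi_*$ on all graphs of bounded degree, when the initial weights are bounded above and below?

\begin{thebibliography}{99}
\bibitem{bdkv} R. Basu, A. Dhar, G. Kozma and P. Velusamy. On the first return time of the linearly edge reinforced random walk. arXiv:2612.47168.
\bibitem{bhs} R. Bauerschmidt, T. Helmuth and A. Swan. Dynkin isomorphism and Mermin--Wagner theorems for hyperbolic sigma models and recurrence of the vertex-reinforced jump process. \emph{Ann. Probab.} 47, 2019.
\bibitem{cdl} S. O. Chan, Q. Ding and S. H. Li. Learning and testing irreducible Markov chains via the $k$-cover time. \emph{Algorithmic Learning Theory}, 2021.
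\bibitem{dlp} J. Ding, J. R. Lee and Y. Peres. Cover times, blanket times, and majorizing measures. \emph{Ann. of Math.} 175, 2012. Numbering as in arXiv:1004.4371.
\bibitem{da} Q. Ding and V. Anantharam. On statistical estimation of edge-reinforced random walks. arXiv:2503.06115.
\bibitem{da2} Q. Ding and V. Anantharam. An information-theoretic analysis of edge-reinforced random walks. arXiv:2605.21853.
\bibitem{dst} M. Disertori, C. Sabot and P. Tarr\`es. Transience of edge-reinforced random walk. \emph{Comm. Math. Phys.} 339, 2015.
\bibitem{ds} M. Disertori and T. Spencer. Anderson localization for a supersymmetric sigma model. \emph{Comm. Math. Phys.} 300, 2010.
\bibitem{dsz} M. Disertori, T. Spencer and M. R. Zirnbauer. Quasi-diffusion in a 3D supersymmetric hyperbolic sigma model. \emph{Comm. Math. Phys.} 300, 2010.
\bibitem{ekmrs} N. Eisenbaum, H. Kaspi, M. B. Marcus, J. Rosen and Z. Shi. A Ray--Knight theorem for symmetric Markov processes. \emph{Ann. Probab.} 28, 2000.
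\bibitem{hlx} X. Huang, Y. Liu and K. Xiang. Tail distributions of cover times of once-reinforced random walks. arXiv:2505.05284.
\bibitem{lw} G. Letac and J. Weso{\l}owski. Multivariate reciprocal inverse Gaussian distributions from the Sabot--Tarr\`es--Zeng integral. \emph{J. Multivariate Anal.} 175, 2020.
\bibitem{pou} R. Poudevigne-Auboiron. Monotonicity and phase transition for the VRJP and the ERRW. \emph{J. Eur. Math. Soc.} 26, 2024.
\bibitem{qin} S. Qin. Cover times and ranges of elephant random walks. arXiv:2609.17264.
\bibitem{st} C. Sabot and P. Tarr\`es. Edge-reinforced random walk, vertex-reinforced jump process and the supersymmetric hyperbolic sigma model. \emph{J. Eur. Math. Soc.} 17, 2015.
\bibitem{st2} C. Sabot and P. Tarr\`es. Inverting Ray--Knight identity. \emph{Probab. Theory Related Fields} 165, 2016.
\bibitem{stz} C. Sabot, P. Tarr\`es and X. Zeng. The vertex reinforced jump process and a random Schr\"odinger operator on finite graphs. \emph{Ann. Probab.} 45, 2017.
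\bibitem{sz} C. Sabot and X. Zeng. A random Schr\"odinger operator associated with the vertex reinforced jump process on infinite graphs. \emph{J. Amer. Math. Soc.} 32, 2019.
\bibitem{tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\end{thebibliography}

\end{document}
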